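# What Is a User Graph Worth? Minimax Regret with Uncalibrated Exploitation Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph Neural Bandits attach a user graph to every arm. Each edge weight is a kernel applied to the expected rewards of two users, and the kernel is treated as prior knowledge. We ask what the true graphs are worth when the kernel is unknown. For $a$ arms, $T$ rounds and arbitrarily many users, we determine the minimax regret up to a factor $\mathcal O(\log a)$.

With one unknown kernel, the regret passes through three regimes: $\sqrt{aT}$, $a^{1/5}T^{3/5}$ and $a\sqrt T$. With one kernel per arm, it is $a^{2/5}T^{3/5}$. If the kernel also depends on the user, so that only neighbor rankings are informative, it is $T/N$, where $aN^2r_3(N)\asymp T$ and $r_3(N)$ is the largest size of a subset of $[N]$ without three-term progressions. Finding the order of this regret, even for two arms, is therefore equivalent to finding the order of $r_3$. One polynomial-time framework, **Edge-Comparison Bandits (ECB)**, attains all the upper bounds.

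## 1 Introduction

Recommender systems with many users must share feedback among them. Qi, Ban and He [1] describe this collaboration by *user exploitation graphs*. Each arm has its own graph, in which two users are strongly connected when their expected rewards for that arm are close. Their algorithm estimates these graphs, and it assumes that the function mapping rewards to weights is known.

Suppose instead that the true graphs are supplied, for example by a separate similarity model. Such a model may reliably say which users are more alike, without saying what reward difference a weight of $0.8$ represents. Its scale may also vary between items or between users. **How much of the value of the graphs survives when the kernel is unknown?**

One might expect that only the order of the users survives, which would give the $T^{2/3}$ regret of isotonic bandits. However, comparing two *edges* gives a linear inequality among up to four expected rewards. An instance is hard only if many users avoid all nearly tight inequalities of this kind, and this is a problem in additive combinatorics. Our contributions are:

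- **[Problem Settings]** We formulate bandits with given exploitation graphs at five levels of calibration, with no smoothness, clustering or low-rank assumption. (**Section 3**)
- **[Proposed Framework]** ECB turns edge comparisons into confidence intervals and uses them to eliminate arms. (**Section 4**)
- **[Theoretical Analysis]** We prove upper and lower bounds that match up to $\mathcal O(\log a)$. They lose no logarithm of $T$ and do not depend on the number of users. (**Section 5**)

Complete proofs are in the Appendix.

## 2 Related Works

Bandits with a known user graph usually assume that rewards are smooth with respect to its Laplacian [2, 3], or that the weights are numerical bounds on reward differences [4]. These guarantees need a quantitative link between weights and rewards, which is absent here.

The closest bandit result is by Chatterjee and Sen [5]. For two arms with monotone rewards and possibly heavy-tailed noise, they prove regret between $T^{2/3}$ and $T^{2/3}\log^{3/2}T$. We follow their plan of eliminating arms with confidence bands of small average width. Xu et al. [6] study regression aided by a ranking of the responses. Neither work uses comparisons of differences.

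Such comparisons are the subject of ordinal embedding. Ellenberg and Jain [7] observed that a progression-free set can be perturbed without changing any triplet comparison, and our lower bound for neighbor rankings uses their idea. Their problem has no rewards, noise or decisions.

Our width analysis is a noisy analogue of the inference-dimension argument of Kane et al. [8, 9]. We also draw on affine confidence bounds for convex classes [10], bands built from local averages [11], and confidence levels that relax toward the horizon [12].

## 3 ECB: Problem Definition

There are $n$ users and $a$ arms. In round $t$, a user $u_t$ is drawn independently from an unknown distribution $P$. The learner picks an arm $i_t$ and receives $y_t\in[0,1]$, drawn independently from a distribution that depends on $(u_t,i_t)$ and has mean $\mu(u_t,i_t)$.

**Definition 1 (Exploitation Graphs).** The graph of arm $i$ has weights
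$$w_i(u,v)=\psi_{u,i}\big(|\mu(u,i)-\mu(v,i)|\big),$$
where each kernel $\psi_{u,i}:[0,1]\to\mathbb R$ is strictly decreasing.

**Definition 2 (Calibration Models).** In the first four models, the learner receives all the graphs before round 1.

- **K (known):** all kernels equal one known function.
- **S (shared):** all kernels equal one unknown function.
- **A (arm-specific):** $\psi_{u,i}=\psi_i$ is unknown.
- **L (local):** the kernels $\psi_{u,i}$ are unknown and unrelated. In effect, each user ranks the others by similarity on each arm.
- **O (order only):** the learner receives only the order of the users' means on each arm, up to reversal.

**[Learning Objective]** The pseudo-regret is
$$R(T)=\mathbb E\sum_{t\le T}\Big(\max_i\mu(u_t,i)-\mu(u_t,i_t)\Big).$$
Let $R^*_{\mathsf M}(a,T)$ be the supremum over $n$ of the minimax regret in model $\mathsf M$.

**[Comparing with Existing Problem Definitions]** Definition 1 covers the Laplace and RBF kernels used in [1]. That paper hides the graphs, and its analysis assumes that no arm context recurs. We reveal the graphs and fix the arm set, so our theorem neither uses nor implies theirs.

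**[Notation]** The letters $c,C$ denote positive absolute constants, and $\asymp$ hides such constants. The length of an interval $I$ is $|I|$. For a pair of arms $g=(i,j)$ with $i\le j$, the *gap* is $\theta(u,g)=\mu(u,i)-\mu(u,j)$. For a vector $x$, let $V(x)=\min_{b\in\mathbb R}\sum_k|x_k-b|$.

## 4 ECB: Proposed Framework

ECB has three components. **First**, it reads inequalities from the graphs. **Second**, it averages them into confidence intervals, using a confidence parameter $\beta\ge1$. **Third**, it explores the pairs of arms whose intervals are widest.

### 4.1 Reading the User Graphs

**[User Order]** A user $\bar u$ minimizing $w_i(1,\cdot)$ has the largest or the smallest mean on arm $i$. Put $o_i(u,v)=\operatorname{sgn}(w_i(\bar u,v)-w_i(\bar u,u))$. Then
$$\operatorname{sgn}(\mu(u,i)-\mu(v,i))=s_i\,o_i(u,v)$$
for an unknown *orientation* $s_i\in\{\pm1\}$. In model O, $o_i$ is given.

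**[Orientation Test]** Take i.i.d. samples $(u,Y)$ with $Y\in[0,2]$ and $\mathbb E[Y\mid u]=\mu(u,i)$. Split them into $m$ consecutive pairs, and average $o_i(u,u')(Y-Y')$ over the pairs. If $m\ge1$ and the average exceeds $3\sqrt{\beta/m}$ in absolute value, *declare* its sign to be $s_i$.

**[Edge Comparisons]** Fix a list of $N$ user–arm pairs, with repetitions allowed and with means $\mu_1,\dots,\mu_N$. The *comparisons* are the following affine functions of $\nu\in\mathbb R^N$, in which indices may coincide.

| Model | Comparisons | Positions |
|---|---|---|
| K | $\nu_j-\nu_k-(\mu_j-\mu_k)$ | on one arm |
| S | $(\nu_j-\nu_k)-(\nu_l-\nu_m)$ | $j,k$ share an arm; $l,m$ share an arm |
| A | $(\nu_j-\nu_k)-(\nu_l-\nu_m)$ | on one arm |
| L | $\nu_j-\nu_k$ and $\nu_j+\nu_l-2\nu_k$ | on one arm |
| O | $\nu_j-\nu_k$ | on one arm |

We include their negatives and discard constant functions. The coefficients of a comparison are integers with sum $0$ and $\ell_1$-norm at most $4$.

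Given the orientations, the learner knows the sign of $f(\mu)$ for every comparison $f$. Indeed, the sign of each difference is known, and the weights compare the absolute values. In model L this uses the row of the user at position $k$. In model K the differences themselves are known.

Let $\mathcal F^+$ be the set of comparisons with $f(\mu)\ge0$, and define
$$\mathcal K=\{\nu\in[0,1]^N: f(\nu)\ge0\text{ for all }f\in\mathcal F^+\}\ni\mu .$$
A wrong orientation amounts to replacing $\mu(\cdot,i)$ by $1-\mu(\cdot,i)$, so the procedures below are always well defined.

### 4.2 Confidence Intervals from Edge Comparisons

**[Certificate Intervals]** If $f\in\mathcal F^+$ has coefficient $-\alpha<0$ at position $j$, we call $\nu_j+f(\nu)/\alpha$ a *certificate* for $j$. It does not involve $\nu_j$, and it bounds $\nu_j$ from above on $\mathcal K$. Let $\mathcal L_j$ be the convex hull of these certificates and the constant $1$. Solve
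$$\min_{\ell_1\in\mathcal L_1,\dots,\ell_N\in\mathcal L_N}\ \max_{\nu\in\mathcal K}\ \sum_{j}\Big(\ell_j(\nu)-\nu_j+\sqrt\beta\,\|\nabla\ell_j\|_2\Big).\tag{1}$$
Given the reward vector $y$, set $U_j=\ell_j(y)+\sqrt\beta\|\nabla\ell_j\|_2$. Define $L_j$ symmetrically, using positive coefficients and the constant $0$. The interval is $[L_j,U_j]$, or a single point if $L_j>U_j$.

**[Sandwich Intervals]** Suppose that the means of $Y_1,\dots,Y_M$ are monotone, in either direction. For $\eta\in(0,1/2]$, put $h_k=\lfloor\eta\min(k-1,M-k)\rfloor$. If $h_k=0$, the interval at position $k$ is $[-1,1]$. Otherwise, average the $h_k$ observations just before $k$, and the $h_k$ observations just after $k$. Take the interval between the two averages and enlarge it by $3\sqrt{\beta/h_k}$ on each side.

Neither construction uses the observation at the position it estimates.

**[Two Routines]** A block has $2B$ rounds. In each round a pair $g_t$ is drawn, and one of its two entries is played uniformly at random. The first $B$ rounds are used for orientation tests. To answer a query, we insert it at a uniformly random position in the list of the last $B$ rounds. All ties, including those in (1), are resolved by rules that depend only on the resulting list.

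Each routine returns an interval $J(u,g)$ for $\theta(u,g)$, with $J=\{0\}$ for $g=(i,i)$.

- **Routine I (all models).** Test each arm on the rounds in which it was played. For a query $(u,i)$ on a declared arm, use the certificate interval on the sublist of all declared arms. On an undeclared arm, use the sandwich interval with $\eta=1/2$ on that arm's sublist, sorted by $o_i$. For $g=(i,j)$, return the Minkowski difference of the intervals for $(u,i)$ and $(u,j)$.
- **Routine II (model S).** Treat each $g=(i,j)$, $i<j$, separately, using the rounds with $g_t=g$. The labels $Y^i=2y\mathbf 1\{i\text{ played}\}$ and $Y^j=2y\mathbf 1\{j\text{ played}\}$ are unbiased for the two means. Test both arms with these labels, and set $\eta=1/80$.
  - If both arms are declared, comparing $w_i(u,v)$ with $w_j(u,v)$ gives the sign of $\theta(u,g)-\theta(v,g)$. Sort by the gap and sandwich $Y^i-Y^j$.
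  - Otherwise, sandwich $Y^i$ in the order $o_i$ and $Y^j$ in the order $o_j$, and subtract the intervals.

### 4.3 Arm Selection Mechanism

Let $q=\lceil2\ln a\rceil$, and let $\bar\tau$ be the least nonnegative integer with $8q(2^{\bar\tau+1}-1)\ge T$. A pair is *active* for a user when both of its arms are.

> **Algorithm 1: ECB**
>
> **Initialization.** All arms are active for every user. Set $I(u,(i,j))=[-1,1]$ for $i<j$, and $I(u,(i,i))=\{0\}$.
>
> **For** epochs $\tau=0,\dots,\bar\tau$, run $4q$ blocks with $B=2^\tau$ and $\beta=\ln(384\,qa^44^{\bar\tau-\tau})$, stopping at round $T$. In each block:
>
> 1. In each of $2B$ rounds, draw an active pair $g$ of $u_t$ with probability proportional to $|I(u_t,g)|^{q-1}$. If all these lengths vanish, take an active pair $(i,i)$. Play a uniformly random entry of $g$.
> 2. For every user and active pair, replace $I(u,g)$ by the image of $J(u,g)$ under nearest-point projection onto $I(u,g)$.
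> 3. For every user, while some active pair $(i,j)$ has $0\notin I(u,(i,j))$, deactivate $j$ if the interval is positive and $i$ if it is negative.

In model S, ECB uses Routine II when $T\ge a^8$. In all other cases it uses Routine I.

**Remark 4.1 (Running Time).** There are $\mathcal O(N^4)$ comparisons. By linear programming duality, (1) is a second-order cone program of polynomial size. Solving it to additive error $1$ adds $\mathcal O(1/B)$ to the average width, which the bounds below absorb.

## 5 Theoretical Analysis

Let $N_*$ be the largest integer $N$ with $aN^2r_3(N)\le T$.

**Theorem 5.1 (Minimax Regret).** *For all $T\ge a\ge2$ and every model $\mathsf M$,*
$$c\,\mathcal R_{\mathsf M}\ \le\ R^*_{\mathsf M}(a,T)\ \le\ C\,\mathcal R_{\mathsf M}\log a,$$
*where $\mathcal R_{\mathsf M}$ is given below. ECB attains the upper bounds. The lower bounds hold with uniformly distributed users, Bernoulli rewards and symmetric graphs.*

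| Model | $\mathcal R_{\mathsf M}$ |
|---|---|
| K: known kernel | $\sqrt{aT}$ |
| S: one unknown kernel | $\min\{\sqrt{aT}+a^{1/5}T^{3/5},\ a\sqrt T\}$ |
| A: one kernel per arm | $a^{2/5}T^{3/5}$ |
| L: neighbor rankings | $T/N_*\asymp a^{1/3}T^{2/3}\big(r_3(N_*)/N_*\big)^{1/3}$ |
| O: order only | $a^{1/3}T^{2/3}$ |

**Remark 5.2 (Three Regimes).** Up to $\mathcal O(\log a)$, not knowing a shared kernel costs nothing while $T\le a^3$. The rate is then $a^{1/5}T^{3/5}$ until $T=a^8$, and $a\sqrt T$ afterwards. The return to $\sqrt T$ occurs because edges from *different* graphs can be compared, which sorts the users by their preference between any two arms.

**Remark 5.3 (Equivalence with Roth's Problem).** At $T=2N^2r_3(N)$, the theorem gives
$$N\asymp T/R^*_{\mathsf L}(2,T),\qquad r_3(N)\asymp R^*_{\mathsf L}(2,T)^2/T .$$
Since $r_3$ is monotone and subadditive, the order of either function determines the order of the other. Behrend [13] and Raghavan [15], the latter improving on Kelley and Meka [14], proved
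$$Ne^{-C\sqrt{\log N}}\le r_3(N)\le Ne^{-(\log N)^{1/6-o(1)}}.$$
Hence
$$T^{2/3}e^{-C\sqrt{\log T}}\ \le\ R^*_{\mathsf L}(2,T)\ \le\ T^{2/3}e^{-(\log T)^{1/6-o(1)}}.$$
Neighbor rankings thus beat the isotonic rate by more than every power of $\log T$, and by less than every power of $T$.

**Remark 5.4 (Mild Miscalibration Suffices).** The hard kernels for S, A and L have the form $e^{-\chi(x)}$, where $\chi$ is piecewise linear with slopes in $[2/3,2]$. In model A, they are uniformly within $\mathcal O((a/T)^{2/5})$ of the Laplace kernel analyzed in [1].

**Remark 5.5 (A Remaining Case).** If the kernel depends on the user but not on the arm, Routine II still applies, and so does the lower bound for S. This gives the rate $a\sqrt T$ for $T\ge a^8$. We do not determine the rate of that model for all shorter horizons.

## 6 Conclusion

True exploitation graphs remove the dependence on the number of users, even when their kernel is unknown. The remaining regret is set by which edges can be compared. For a fixed number of arms, comparisons across graphs give $\sqrt T$, comparisons within each graph give $T^{3/5}$, and comparisons at a common endpoint give a rate governed by Roth's problem.

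## A Width of the Confidence Intervals

### A.1 Certificate Intervals

A set $S$ of positions is *$\epsilon$-free at $\nu\in\mathcal K$* if $|f(\nu)|>\epsilon$ for every comparison $f$ supported in $S$.

**Lemma A.1.** *Every $\epsilon$-free set has size at most $D(\epsilon)$, where*
$$D_{\mathsf K}=a,\qquad D_{\mathsf S}=a+\sqrt{2a/\epsilon},\qquad D_{\mathsf A}=a\big(1+\sqrt{2/\epsilon}\big),$$
$$D_{\mathsf L}=a\,r_3(\lfloor2/\epsilon\rfloor+1),\qquad D_{\mathsf O}=a(1+1/\epsilon).$$

**Proof.** Let $S$ have $m_i$ positions on arm $i$. In model K all comparisons vanish on $\mathcal K$, so $m_i\le1$. In the other models, the values on one arm are more than $\epsilon$ apart, which settles O.

In model S, the positive within-arm differences lie in $(\epsilon,1]$ and are more than $\epsilon$ apart, also across arms. Hence $\sum_i\binom{m_i}2\le1/\epsilon$, and Cauchy–Schwarz gives $\sum_i(m_i-1)_+\le\sqrt{2a/\epsilon}$. In model A, the same argument applies to each arm separately.

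In model L, the integers $\lfloor2\nu_j/\epsilon\rfloor$ on one arm are distinct. A three-term progression among them would give $|\nu_j+\nu_l-2\nu_k|<\epsilon$, so there is none. ∎

Each $D$ is nonincreasing and at least $a$.

**Lemma A.2.** *Fix a list with correct orientations and independent rewards. Each certificate interval $J_j$ misses $\mu_j$ with probability at most $2e^{-\beta}$. For every $\epsilon>0$,*
$$\sum_j\mathbb E|J_j|\le C\big(N\epsilon+\beta D(\epsilon)/\epsilon\big).$$

**Proof.** Fix $\nu\in\mathcal K$, and let $c_j\in[0,1]$ be the minimum over $\mathcal L_j$ of the $j$-th summand of (1). For $x\in(0,1]$, put $k=\lceil\beta/x^2\rceil$. Call a certificate $\ell$ for $j$ *tight* if $\ell(\nu)-\nu_j\le x$.

A certificate has between one and three nonzero coefficients, and its gradient has norm at most $3$. If $j$ has $k$ tight certificates with disjoint supports, their average shows that $c_j\le x+3\sqrt{\beta/k}\le4x$.

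Let $W=\{j:c_j>4x\}$. For $j\in W$, take a maximal family of tight certificates with disjoint supports, and let $Q_j$ be the union of these supports. Then $|Q_j|\le3(k-1)$, and $Q_j$ meets the support of every tight certificate for $j$.

Join each $j\in W$ to the elements of $Q_j\cap W$. Every subgraph of the resulting graph has average degree at most $6(k-1)$. Greedy coloring therefore gives an independent set $S$ with $|S|\ge|W|/(6k)$.

We claim that $S$ is $x$-free. Otherwise, after a possible negation, some $f\in\mathcal F^+$ supported in $S$ satisfies $0\le f(\nu)\le x$. It has a coefficient at most $-1$ at some $j\in S$. This gives a tight certificate for $j$ supported in $S\setminus\{j\}$, which misses $Q_j$, a contradiction.

Thus $|W|\le6kD(x)\le12\beta D(x)/x^2$. For $\epsilon\le1$, integration gives
$$\sum_jc_j\le4N\epsilon+4\int_\epsilon^1\frac{12\beta D(x)}{x^2}\,dx\le4N\epsilon+\frac{48\beta D(\epsilon)}\epsilon .$$
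For $\epsilon>1$ the final bound is trivial.

The objective in (1) is continuous, convex in $(\ell_j)$ and affine in $\nu$, and both domains are compact and convex. By the minimax theorem, its value is $\max_\nu\sum_jc_j$. So the certificates chosen by (1) satisfy the bound at the unknown $\mu$.

Since $\ell_j(\mu)\ge\mu_j$, Hoeffding's inequality gives $\Pr(U_j<\mu_j)\le e^{-2\beta}$. Moreover, $\mathbb E|\ell_j(y)-\ell_j(\mu)|\le\|\nabla\ell_j\|_2/2$, so $\mathbb E(U_j-\mu_j)_+$ is at most twice the $j$-th summand of (1) at $\mu$. The lower endpoints are symmetric, and $|J_j|\le(U_j-\mu_j)_++(\mu_j-L_j)_+$. ∎

### A.2 Sandwich Intervals and Orientations

**Lemma A.3.** *Let $Y_1,\dots,Y_M\in[-2,2]$ be independent, with monotone means $x_k\in[-1,1]$. Each sandwich interval $J_k$ misses $x_k$ with probability at most $4e^{-\beta}$, and*
$$\sum_k\mathbb E|J_k|\le4\eta V(x)+C\sqrt{\beta M/\eta}.$$

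**Proof.** The value $x_k$ lies between the means of the two averages, so Hoeffding's inequality gives coverage. Put $d_k=\min(k-1,M-k)$. Whether or not $h_k=0$,
$$\mathbb E|J_k|\le|x_{k+h_k}-x_{k-h_k}|+C\sqrt{\beta/(\eta(d_k+1))}.$$
The last terms sum to at most $C\sqrt{\beta M/\eta}$.

Let $m_l=\min(l,M-l)$. If $[k-h_k,k+h_k]$ contains both $l$ and $l+1$, then $h_k\le\eta d_k\le\eta(m_l+h_k)$. Hence $h_k\le2\eta m_l$, and there are at most $4\eta m_l$ such $k$. Finally, by monotonicity,
$$\sum_lm_l|x_{l+1}-x_l|=\sum_{k\le M/2}|x_{M+1-k}-x_k|\le V(x).\qquad∎$$

A *group* consists of the rounds with a given played arm (Routine I) or a given drawn pair (Routine II).

**Lemma A.4.** *Consider a test of arm $i$ in a group of probability $\rho$. It declares wrongly with probability at most $e^{-\beta}$. Let $x$ list the values $\mu(u,i)$ of the group's members in an independent sample of $B+1$ rounds. Then*
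$$\frac{\mathbb E[V(x)\mathbf 1\{\text{undeclared}\}]}{B+1}\le C\sqrt{\beta\rho/B}.$$

**Proof.** Let $G=\mathbb E|\mu(u,i)-\mu(u',i)|$ for two independent members of the group. The summands of the test lie in $[-2,2]$ and have mean $s_iG$, so Hoeffding's inequality gives the first claim.

Suppose the test has $M$ samples, $m=\lfloor M/2\rfloor\ge1$ pairs and average $\bar X$. If it does not declare, then $G\le3\sqrt{\beta/m}+|\bar X-s_iG|$. Therefore
$$G\Pr(\text{undeclared}\mid M)\le C\sqrt{\beta/(M+1)},$$
and this also holds for $M\le1$. Since $M$ is binomial, $\mathbb E[1/(M+1)]\le1/(B\rho)$. Jensen's inequality and the bound $\mathbb EV(x)\le(B+1)\rho G$ finish the proof. ∎

### A.3 Guarantees for the Two Routines

Define
$$\kappa=\inf_{\epsilon>0}\Big(\epsilon+\frac{D(\epsilon)}{T\epsilon}\Big)\ \text{ for Routine I},\qquad \kappa=\frac a{\sqrt T}\ \text{ for Routine II}.$$
In both cases $\kappa\ge\sqrt{a/T}$.

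**Lemma A.5.** *Suppose that $B\le T$ and that the pairs $(u_t,g_t)$ in a block are i.i.d. Let $\mathcal E$ be the event that no test declares wrongly, and let $\delta=3a^2e^{-\beta}$. For each fixed query, with probability at least $1-\delta$, both $\mathcal E$ and $\theta(u,g)\in J(u,g)$ hold. For an independent query distributed as $(u_t,g_t)$,*
$$\mathbb E[|J|\mathbf 1_{\mathcal E}]\le\tfrac1{20}\mathbb E|\theta|+C\kappa\sqrt{\beta T/B}.\tag{2}$$

**Proof.** There are at most $a^2$ tests, and a query uses at most two intervals. The failure probability is thus at most $(a^2+8)e^{-\beta}\le\delta$.

For (2), condition on the first half of the block. The list with the query inserted consists of $B+1$ i.i.d. entries, and the position of the query is uniform and independent of the list. Give the query a fictitious observation, which its own interval does not use. Its expected width then equals the expected average width over the list.

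*Routine I.* The expected width for a gap is at most twice that for a random played user–arm pair. Apply Lemma A.2 to the declared arms, and Lemmas A.3 and A.4 to the others. Cauchy–Schwarz over the $a$ groups gives, for every $\epsilon'>0$,
$$\mathbb E[|J|\mathbf 1_{\mathcal E}]\le C\Big(\epsilon'+\frac{\beta D(\epsilon')}{B\epsilon'}+\sqrt{\frac{a\beta}B}\Big).$$
Take $\epsilon'=\epsilon\sqrt{\beta T/B}\ge\epsilon$, use $D(\epsilon')\le D(\epsilon)$, and optimize over $\epsilon$.

*Routine II.* Consider a group with $M$ entries, mean vectors $x^i,x^j$ and gap vector $\theta=x^i-x^j$. If both arms are declared correctly, Lemma A.3 bounds the total expected width by $\frac1{20}\|\theta\|_1+C\sqrt{\beta M}$.

If, say, $i$ is undeclared, then $V(x^j)\le V(x^i)+\|\theta\|_1$. The same bound then holds with the additional term $V(x^i)/10$, which Lemma A.4 controls. Cauchy–Schwarz over at most $a^2$ groups gives $\frac1{20}\mathbb E|\theta|+Ca\sqrt{\beta/B}$. ∎

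## B Proof of the Regret Upper Bound

**Lemma B.1.** *ECB satisfies $R(T)\le C\kappa T\log a$.*

**Proof.** At the start of a block, define
$$\Phi(u)=\Big(\sum_{g\text{ active}}|I(u,g)|^q\Big)^{1/q},\qquad \Gamma(u)=\sum_{\text{all }g}\operatorname{dist}\big(\theta(u,g),I(u,g)\big).$$
Let $\phi$ and $\gamma$ be their expectations over the history and an independent $u\sim P$. Primes denote values after the block. Note that $\phi'\le\phi$, and that Lemma A.5 applies conditionally on the history.

**[Regret of One Round]** If arm $i$ was deactivated by arm $j$, then $\mu(u,i)-\mu(u,j)$ is at most that pair's term in $\Gamma(u)$, which is frozen from then on. Follow deactivations from an optimal arm until an active arm is reached. The pairs in this chain are distinct and inactive, and the interval of every active pair contains $0$.

Hence every active arm has regret at most $\Phi(u)+\Gamma(u)$. Likewise, $|\theta(u,g)|\le\Phi(u)+\Gamma(u)$ for every active $g$.

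**[Growth of the Error]** Projection leaves $\operatorname{dist}(\theta,I)$ unchanged when $\theta\in J$, and otherwise increases it by at most $|I|$. Therefore
$$\gamma'\le\gamma+a^2\delta\phi.\tag{3}$$

**[Contraction of the Widths]** Fix $u$, and let $\pi$ be its distribution over pairs in step 1. Hölder's inequality and $(a^2)^{1/q}\le e$ give $\sum_g|I|^{q-1}\le e\Phi^{q-1}$, where the sum is over active pairs. Since $|I'|\le|I|$,
$$(\Phi')^q\le\sum_g|I|^{q-1}|I'|\le e\,\Phi^{q-1}\,\mathbb E_\pi|I'| .$$
By the weighted AM–GM inequality, $\Phi'\le(1-\frac1q)\Phi+\frac eq\mathbb E_\pi|I'|$.

In epoch $\tau$ we have $\delta=4^{\tau-\bar\tau}/(128qa^2)\le1/20$ and $\beta\le C(\bar\tau-\tau+1)\log a$. The last term of (2) is therefore at most
$$\xi_\tau=\Lambda(3/2)^{\bar\tau-\tau},\qquad\text{where }\Lambda=C\kappa\sqrt{T2^{-\bar\tau}\log a}.$$
Since $\kappa\sqrt T\ge1$, we can choose the constant so that $\xi_0\ge1$.

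Use $|I'|\le|J|$ on $\mathcal E$, and $|I'|\le|I|$ off $\mathcal E$. This gives $\mathbb E\,\mathbb E_\pi|I'|\le\phi/10+\gamma/20+\xi_\tau$. As long as $\gamma\le\Lambda$, it follows that
$$\phi'\le\Big(1-\frac1{2q}\Big)\phi+\frac{4\xi_\tau}q.\tag{4}$$

**[Induction over Epochs]** We claim that $\phi\le20\xi_\tau$ at the start of epoch $\tau$, and that $\gamma\le\Lambda$ throughout. Initially $\phi\le2e$ and $\gamma=0$.

Suppose the bound on $\phi$ holds for the epochs up to $\tau$. By (3), until the end of epoch $\tau$,
$$\gamma\le\frac{80}{128}\Lambda\sum_{k\ge0}(3/8)^k=\Lambda .$$
Applying (4) for $4q$ blocks then gives $\phi\le(20e^{-2}+8)\xi_\tau\le20\xi_{\tau+1}$, which proves the claim.

Epoch $\tau$ has at most $8q2^\tau$ rounds, and $q2^{\bar\tau}\le T/8+q\le3T$. Hence
$$R(T)\le\sum_\tau8q2^\tau\cdot21\xi_\tau\le Cq2^{\bar\tau}\Lambda\le C\kappa T\log a.\qquad∎$$

**Proof of the upper bounds in Theorem 5.1.** Routine II has $\kappa T=a\sqrt T$. For Routine I, insert the following values of $\epsilon$ into the definition of $\kappa$.

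| K | S | A | L | O |
|---|---|---|---|---|
| $(a/T)^{1/2}$ | $\max\{(a/T)^{1/2},(a/T^2)^{1/5}\}$ | $(a/T)^{2/5}$ | $1/N_*$ | $(a/T)^{1/3}$ |

For L, subadditivity gives $r_3(2N_*+1)\le3r_3(N_*)$, so $\kappa\le4/N_*$. The two expressions for $\mathcal R_{\mathsf L}$ agree because, by the maximality of $N_*$,
$$aN_*^2r_3(N_*)\le T\le8aN_*^2r_3(N_*).\tag{5}$$
For S, the two routines give the same order at $T=a^8$, and ECB uses the better one on each side. ∎

## C Proof of the Regret Lower Bound

### C.1 Instances with Identical Graphs

Let $Z$ be an $n\times a$ matrix with entries in $\{0,\dots,H\}$, and put $\mu^0=\frac14+\frac Z{4H}$. Suppose that each user $u$ has a set $A_u$ of $b\ge2$ arms that maximize $Z(u,\cdot)$. A *perturbation* raises, for each $u$, the mean of one arm in $A_u$ by
$$\Delta=\tfrac1{16}\min\big\{1/H,\sqrt{nb/T}\big\}.$$

**Lemma C.1.** *If $n\le T$ and all perturbations are consistent with the same side information in model $\mathsf M$, then*
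$$R^*_{\mathsf M}(a,T)\ge\tfrac1{64}\min\{T/H,\sqrt{nbT}\}.$$

**Proof.** We apply the argument of [16] to each user. Take uniform users and Bernoulli rewards, and choose the raised arms independently and uniformly. Fix $u$. Condition on the user sequence, in which $u$ appears $M$ times, and on the raised arms of the other users.

Let $N_i$ count the plays of $(u,i)$. Let $\mathbb E_i$ refer to raising arm $i$ for $u$, and $\mathbb E_0$ to raising none, with the same side information. The divergence from the second law to the first is at most $\frac{16}3\Delta^2\mathbb E_0N_i$. Pinsker's inequality and Cauchy–Schwarz give
$$\frac1b\sum_{i\in A_u}\mathbb E_iN_i\le\frac Mb+2\Delta M\sqrt{M/b}.$$
So user $u$ contributes regret at least $\Delta M(\frac12-2\Delta\sqrt{M/b})$.

Since $T\ge n$, we have $\mathbb EM^{3/2}\le(\mathbb EM^2)^{3/4}\le2(T/n)^{3/2}$. Summing over the users gives regret at least
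$$\Delta T\Big(\tfrac12-4\Delta\sqrt{T/(nb)}\Big)\ge\Delta T/4.\qquad∎$$

**[Hiding a Perturbation in the Kernel]** In models S, A and L, we reveal the graphs $w_i(u,v)=\exp(-|\mu^0(u,i)-\mu^0(v,i)|)$. The following condition suffices for Lemma C.1:

> $(\star)$ Among edges that must use the same kernel, equal base distances remain equal after every perturbation, and zero distances remain zero.

Indeed, distinct base distances differ by at least $1/(4H)\ge4\Delta$, and each distance moves by at most $\Delta$. Under $(\star)$, the map from perturbed distances to base distances is therefore well defined and increasing. Interpolate it linearly and extend it with slope $1$. The resulting function $\chi$ has slopes in $[2/3,2]$ and satisfies $|\chi(x)-x|\le\Delta$. The kernel $e^{-\chi}$ produces exactly the revealed weights.

### C.2 Models K, O, A and L

We use the Sidon sets of Erdős and Turán [17]: for each $m\ge1$, there are integers $0=\sigma_0<\dots<\sigma_m\le Cm^2$ whose positive differences are all distinct.

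In the four constructions below, $Z(u,i)$ does not depend on $i$, and $b=a$. In each of them $n\le T$.

- **K.** A single user, with $H=1$, gives $c\sqrt{aT}$. This bound holds in every model.
- **O.** Use the values $1,\dots,m$, where $m=\lfloor(T/a)^{1/3}\rfloor$. Perturbations preserve their order, so the regret is at least $c\min\{T/m,\sqrt{maT}\}\ge ca^{1/3}T^{2/3}$.
- **A.** Use the values $\sigma_0,\dots,\sigma_m$, where $m=\lfloor(T/a)^{1/5}\rfloor$. On each arm, different pairs of users have different distances, so $(\star)$ holds. The regret is at least $c\min\{T/m^2,\sqrt{maT}\}\ge ca^{2/5}T^{3/5}$.
- **L.** Use a largest progression-free subset of $[N_*]$. The distances from any one user are distinct, as observed in [7], so $(\star)$ holds. By (5), the regret is at least $c\min\{T/N_*,\sqrt{r_3(N_*)aT}\}\ge cT/N_*$.

### C.3 Model S

For $T<a^3$ the bound $c\sqrt{aT}$ suffices, so assume $T\ge a^3$. The same bound also covers $a=2$, so assume $a\ge3$.

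Now distances must be distinct even across arms, while every user must still have two tied arms. Let $p$ be the largest prime at most $a$. It is odd and exceeds $a/2$. Put
$$m=\min\{p-1,\ \lfloor(T/a^3)^{1/5}\rfloor\}.$$
For $x\in\mathbb F_p$ and $s\in\{0,\dots,m\}$, define the integer
$$\lambda(x,s)=2p\,\sigma_s+\big(x(s-x)\bmod p\big).$$
It has two properties.

1. *Symmetry:* $\lambda(x,s)=\lambda(s-x,s)$.
2. *Distinct differences:* for $s>s'$, the number $\lambda(x,s)-\lambda(x,s')$ is positive and determines $(x,s,s')$.

To see the second, note that this number differs from $2p(\sigma_s-\sigma_{s'})$ by less than $p$. It thus determines $\sigma_s-\sigma_{s'}$, and hence $s$ and $s'$. Modulo $p$ it equals $x(s-s')$, which determines $x$ because $0<s-s'<p$.

Identify $p$ of the arms with $\mathbb F_p$, and set $Z=0$ on the remaining arms. The users are the two-element sets $\{x,x'\}\subset\mathbb F_p$ whose sum $s$ modulo $p$ lies in $\{1,\dots,m\}$. For such a user $u$, define
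$$Z(u,z)=\begin{cases}\lambda(z,s),&z\in\{x,x'\},\\ \lambda(z,0),&z\in\mathbb F_p\setminus\{x,x'\}.\end{cases}$$
By symmetry, the arms $x$ and $x'$ are tied at a value of at least $2p$. All other values of this user are below $p$. We may therefore take $A_u=\{x,x'\}$.

On arm $z$, each value $\lambda(z,s)$ with $s\ge1$ belongs to at most one user, and the users at $\lambda(z,0)$ are never raised. Together with the second property, this gives $(\star)$ for a single kernel shared by all arms.

We have $b=2$, $H\le Cam^2$ and $n=m(p-1)/2\asymp am$, with $n\le T$. Since $m^5\le T/a^3$, Lemma C.1 gives
$$R^*_{\mathsf S}(a,T)\ge c\min\Big\{\frac T{am^2},\sqrt{amT}\Big\}=c\sqrt{amT}\ \asymp\ \min\{a^{1/5}T^{3/5},\,a\sqrt T\}.$$
For $T\ge a^3$ the right-hand side has the order of $\mathcal R_{\mathsf S}$. This completes the proof of Theorem 5.1. ∎
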